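# The price of computational efficiency in estimation for discretely observed diffusion processes

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask how much statistical efficiency must be given up if a discretely observed diffusion is to be fitted in time polynomial in its dimension. We consider stationary diffusions with unit diffusion coefficient and a gradient drift that is linear in the parameters, under polynomial bounds on the coefficients, their conditioning and the relaxation time. Let $\Delta$ be the sampling interval and $K>0$ a one-sided Lipschitz constant of the drift. From a polynomial sample size onwards, an estimator that simulates no bridges has mean-squared error at most $4(1+K\Delta)$ times the information bound. Conversely, if learning parity with noise is hard, every polynomial time estimator loses a factor of at least $1+c(1+K\Delta)$ on a family of such models on flat tori, where $c>0$ is an absolute constant. On the same family, unlimited computation comes arbitrarily close to the bound. Under the same hypothesis the loss can be arbitrarily large for a parameter of the diffusion coefficient or of a non-gradient drift.

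*Keywords*: Computational lower bound; Estimating function; Exact algorithm; Fisher information; Learning parity with noise; Sparse data

## 1. Introduction

Diffusion models are specified in continuous time but are fitted to observations made at discrete times. We consider $d$-dimensional processes which solve

$$
\mathrm dX_s=\nabla A_\theta(X_s)\,\mathrm ds+\mathrm dB_s, \tag{1}
$$

where $B$ is Brownian motion and $\theta$ is unknown. The process is in equilibrium and the data are $x_i=X_{i\Delta}$, $0\le i\le n$. The likelihood is a product of transition densities $p_\Delta(x_{i-1},x_i;\theta)$, which are seldom available in closed form.

Work on this problem has followed two directions. The first recovers the likelihood, by expansions (Aït-Sahalia, 2002), importance sampling (Durham and Gallant, 2002) or imputation (Roberts and Stramer, 2001). Beskos *et al.* (2006) removed the discretization error from likelihood inference by reducing the model to the form (1) and applying the exact algorithm (EA) of Beskos and Roberts (2005). The cost of their bridge sampler typically grows exponentially with $\Delta$. This dependence has since been improved (Bladt and Sørensen, 2014), and Blanchet *et al.* (2026) simulate elliptic bridges exactly at a cost that is polynomial in $\Delta$ for each fixed dimension.

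The second direction replaces the likelihood by estimating functions (Bibby and Sørensen, 1995; Hansen and Scheinkman, 1995; Kessler, 2000). These need at most unconditional simulation, which remains feasible in high dimension (Chen *et al.*, 2026). They lose information. The published comparisons known to us concern small $\Delta$ or particular models (Jacobsen, 2001; Aït-Sahalia and Mykland, 2008).

In the discussion of Beskos *et al.* (2006), Kent asked how a simple estimator compares with the exact analysis and Bingham raised the curse of dimensionality. The reply singled out sparse data as the outstanding difficulty. These remarks lead to one question: how close to the information bound can *any* estimator come, if its cost must be polynomial in $d$ and $\Delta$?

We answer it, up to absolute constants and under a standard hardness hypothesis, for the class of models in Section 2. The answer depends on $K\Delta$, where $K$ is an upper bound on the Hessian of $A_\theta$.

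(a) If learning parity with noise is hard, no polynomial time estimator is efficient throughout the class, for any $K,\Delta>0$. When $K\Delta$ is large, the unavoidable loss is a factor of at least $K\Delta/7$ (theorem 4). The parameter in these examples is scalar and can be estimated consistently in polynomial time.

(b) A loss of at most $4(1+K\Delta)$ is achieved throughout the class, at polynomial sample sizes, by an estimator that makes eight unconditional simulations per observation (theorem 2). This needs no hardness hypothesis.

(c) Under the hypothesis in (a), no bound in terms of $K$ and $\Delta$ exists for parameters of the diffusion coefficient or of a non-gradient drift (corollary 1).

The information that cannot be used in (a) is carried by crossings of potential barriers, and we hide it in a linear code. Codes were used to separate statistical from computational sample complexity by Decatur *et al.* (1999); see Berthet and Rigollet (2013) for reductions in statistics. The hardness of detecting Gaussian noise modulo a lattice, which is close to (c), is familiar from Regev (2009). Pabbaraju *et al.* (2023) exhibited exponential families whose likelihood is hard to optimize although score matching loses only a polynomial factor. Such a result leaves open whether another fast estimator is efficient, which is what (a) excludes.

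Our lower bounds have two limitations besides their hypothesis. They are worst case statements as $d\to\infty$, and so are no objection to exact methods in low dimension. They are also proved on flat tori only.

Section 2 defines the models. Section 3 bounds the information in the exact likelihood and Section 4 presents the estimator. Section 5 introduces coded diffusions, from which Section 6 derives the lower bounds. Section 7 concludes. Background material and proofs are in the appendices.

## 2. The models and their score

The state space is $\mathcal X=\mathbf R^d/\Lambda$, where $\Lambda$ is a discrete subgroup. This covers $\mathbf R^d$ and every flat torus. We take

$$
A_\theta=A_0+\theta^{\mathrm T}f,\qquad \theta\in\Theta,
$$

where $A_0:\mathcal X\to\mathbf R$ and $f:\mathcal X\to\mathbf R^p$ are smooth and $\Theta$ is a closed box. The generator is $L=L_\theta=\frac12\nabla^2+\nabla A_\theta\cdot\nabla$, where $\nabla^2$ is the Laplacian. The process is reversible with respect to $\mu\propto\exp(2A_\theta)$. We write $P_t$ for its semigroup, $P=P_\Delta$, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mu)$. Inequalities between matrices are in the positive semidefinite order.

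**Definition 1.** Let $K\ge0$, $\Delta>0$ and $S\ge2$. A model belongs to $\mathcal G(K,\Delta,S)$ if the following conditions hold for every $\theta\in\Theta$.

(a) $\exp(2A_\theta)$ is integrable, and the eigenvalues of the Hessian of $A_\theta$ are at most $K$.

(b) The numbers $d$, $p$, $\Delta$, $1/\Delta$ and the diameter of $\Theta$ are at most $S$. So are the supremum norms of $f$ and of the first two derivatives of $f$ and $A_\theta$.

(c) The spectral gap of $L$ and the smallest eigenvalue of $\mathrm{cov}_\mu(f)$ are at least $1/S$.

We regard $S$ as the size of the model. Costs and sample sizes may be polynomial in $S$, but the loss of efficiency may not depend on it.

The basic identity of Beskos *et al.* (2006), their corollary 1, reads

$$
p_\Delta(x,y;\theta)=\mathcal N_\Delta(y-x)\,e^{A_\theta(y)-A_\theta(x)}\,
\mathbb E\Big[\exp\Big\{-\tfrac12\int_0^\Delta(|\nabla A_\theta|^2+\nabla^2A_\theta)(\omega_s)\,\mathrm ds\Big\}\Big]. \tag{2}
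$$

Here $\mathcal N_\Delta$ is the Brownian transition density and $\omega$ is a Brownian bridge from $x$ to $y$. On a quotient space we sum over the lifts of $y$.

Let $h=v^{\mathrm T}f$. Differentiating equation (2) shows that the score in direction $v$ is $\mathbb E(M^h\mid X_0,X_\Delta)$, where

$$
M^h=h(X_\Delta)-h(X_0)-\int_0^\Delta Lh(X_s)\,\mathrm ds=\int_0^\Delta\nabla h(X_s)\cdot\mathrm dB_s. \tag{3}
$$

We denote by $I=I(\theta)$ the covariance matrix of the score in equilibrium. The information bound is $I^{-1}/n$.

## 3. The information in the exact likelihood

Call a statistic *additive* if it has the form $a_0(X_0)+a_1(X_\Delta)$ with $a_0,a_1\in L^2(\mu)$. Define

$$
J=4\langle f,(1-P)(1+P)^{-1}f^{\mathrm T}\rangle .
$$

This is the information in the marginal law of the chain, which was studied by Kessler *et al.* (2001).

**Lemma 1.** The orthogonal projection of $M^h$ on the additive statistics is $u(X_\Delta)-Pu(X_0)$, where $u=2(1+P)^{-1}h$. Its variance is $v^{\mathrm T}Jv$.

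To control the rest of the score we need the following estimate. The variance of the stochastic integral $N$ below depends on the gradient of $k$. After conditioning on the end points, no derivative of $k$ remains in the bound.

**Lemma 2.** Let $k$ be in the domain of $L$ and let $N=\int_0^\Delta(1-s/\Delta)\nabla k(X_s)\cdot\mathrm dB_s$. Then

$$
\mathbb E\{\mathbb E(N\mid X_0,X_\Delta)^2\}\le\big(2+\tfrac83K\Delta\big)\,\mu(k^2).
$$

**Theorem 1.** For every model in $\mathcal G(K,\Delta,S)$ and every $\theta\in\Theta$,

$$
J\le I\le\big(3+\tfrac83K\Delta\big)J .
$$

The proofs use the gradient bound of Bakry–Émery theory (Bakry *et al.*, 2014) and a weighted form of the forward–backward decomposition of Lyons and Zheng (1988).

## 4. The forward estimator

Theorem 1 suggests comparing $f(x_i)$ with its conditional mean given $x_{i-1}$. This martingale estimating function has sensitivity and variance

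$$
D=2\langle f,(1-P)f^{\mathrm T}\rangle,\qquad V=\langle f,(1-P^2)f^{\mathrm T}\rangle .
$$

By reversibility, $D$ is the second-moment matrix of the increment $f(X_\Delta)-f(X_0)$, so it can be estimated directly from the data. Fix an integer $m\ge1$.

*Step 1*: solve the linear equations $\sum_{i=1}^nL_\theta f(x_{i-1})=0$ for $\theta$, and let $\tilde\theta$ be the point of $\Theta$ nearest to the solution. If the system is singular, take any point of $\Theta$.

*Step 2*: for each $i$, draw $Y_{i1},\dots,Y_{im}$ independently from $p_\Delta(x_{i-1},\cdot\,;\tilde\theta)$.

*Step 3*: compute $\hat D=n^{-1}\sum_i\{f(x_i)-f(x_{i-1})\}\{f(x_i)-f(x_{i-1})\}^{\mathrm T}$. If $\hat D$ has an eigenvalue below $S^{-3}/2$, return $\hat\theta=\tilde\theta$. Otherwise return

$$
\hat\theta=\tilde\theta+\hat D^{-1}\frac1n\sum_{i=1}^n\Big\{f(x_i)-\frac1m\sum_{l=1}^mf(Y_{il})\Big\}.
$$

The ingredients are known. Step 1 is an estimator of the type in Hansen and Scheinkman (1995) and Kessler (2000), also called score matching (Hyvärinen, 2005). Simulated martingale estimating functions were studied by Kessler and Paredes (2002), and they resemble contrastive divergence (Hinton, 2002). What we add is the following guarantee.

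**Theorem 2.** There is an absolute constant $C$ such that, for every model in $\mathcal G(K,\Delta,S)$ and every $\theta\in\Theta$,

$$
\big\|\,n\,\mathbb E\{(\hat\theta-\theta)(\hat\theta-\theta)^{\mathrm T}\}-(1+1/m)D^{-1}VD^{-1}\big\|\le S^Cn^{-1/2}. \tag{4}
$$

If $m=8$ and $n\ge25S^{2C+6}$, then

$$
n\,\mathbb E\{(\hat\theta-\theta)(\hat\theta-\theta)^{\mathrm T}\}\le4(1+K\Delta)\,I^{-1}. \tag{5}
$$

When step 2 uses the unconditional EA, the expected number of arithmetic operations, elementary random draws and evaluations of $A_0$, $f$ and their derivatives is at most $mnS^C$.

Exact simulation is not essential here. By Girsanov's formula, an Euler scheme with an inverse polynomial step achieves any prescribed inverse polynomial accuracy in total variation. Since $|\hat\theta-\theta|$ is bounded by a power of $S$, such accuracy suffices.

## 5. Coded diffusions

### 5.1. Construction

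Consider a scalar diffusion

$$
\mathrm d\xi_s=b(\xi_s;\theta)\,\mathrm ds+\sigma(\xi_s;\theta)\,\mathrm dB_s, \tag{6}
$$

where $\theta$ is scalar and $\sigma>0$. The coefficients are smooth in both arguments and have period $\ell$ in the first. Let $I_1(\theta)$ be the Fisher information per transition when $\xi$ is observed in equilibrium modulo $\ell$, and $I_2(\theta)$ the information when it is observed modulo $2\ell$.

Write $\xi_{i\Delta}=U_i+\ell Z_i$, with $U_i\in[0,\ell)$ and $Z_i$ an integer. Put $e_i=Z_i-Z_{i-1}$ modulo 2. The first experiment records the $U_i$. The second also records the $e_i$, which are the parities of the numbers of periods crossed.

Now let $H$ be a binary matrix with $d$ columns, and define the lattice

$$
\Lambda_H=\{\ell z:\ z\in\mathbf Z^d,\ Hz=0\ \mathrm{mod}\ 2\}.
$$

**Definition 2.** The *coded diffusion* with matrix $H$ consists of $d$ independent copies of the process (6), observed in equilibrium modulo $\Lambda_H$.

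This is a diffusion on the flat torus $\mathbf R^d/\Lambda_H$. After a linear change of coordinates it is a diffusion on the standard torus. From now on $U_i$, $Z_i$ and $e_i$ are $d$-vectors, and products with $H$ are taken modulo 2. The state at time $i\Delta$ is $(U_i,HZ_i)$, so the data are equivalent to

$$
U_0,\dots,U_n,\qquad HZ_0,\qquad He_1,\dots,He_n. \tag{7}
$$

Let $I_H(\theta)$ be the Fisher information per transition. We measure the inefficiency of an estimator by

$$
\mathcal R(\hat\theta,H)=\sup_{\theta\in\Theta}\ nI_H(\theta)\,\mathbb E_\theta(\hat\theta-\theta)^2 .
$$

### 5.2. Polynomial time estimators

A *polynomial time estimator* is a sequence of Boolean circuits, possibly randomized, whose size is polynomial in $d$. Each circuit reads $H$ and binary digits of the data (7), and returns a binary fraction. Thus the model is fully known to the estimator, apart from $\theta$.

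**Hypothesis LPN.** Fix any $\rho\in(0,1)$ and $\eta\in(0,\frac12)$. Let $H$ be a uniform binary $\lceil\rho d\rceil\times d$ matrix, $e$ a vector of $d$ independent Bernoulli($\eta$) variables and $u$ a uniform binary vector of length $\lceil\rho d\rceil$, all independent. For circuits of any fixed polynomial size, the largest difference between the probabilities of accepting $(H,He)$ and $(H,u)$ tends to 0 faster than every power of $1/d$.

This is the syndrome form of the assumption that learning parity with noise is hard, with constant noise and linearly many samples. See Blum *et al.* (1994), Fischer and Stern (1996) and Applebaum *et al.* (2009).

### 5.3. The two information bounds

With unlimited computation the parities can be decoded from the data (7), whereas in polynomial time their syndromes look like noise. The next theorem makes this precise.

**Theorem 3.** Suppose that $I_1(\theta_0)>0$ and let $\varepsilon>0$. There are an interval $\Theta$ about $\theta_0$, which may be taken arbitrarily short, and $\rho\in(0,1)$ with the following property. There are sets $\mathcal H_d$, containing all but an exponentially small fraction of the binary $\lceil\rho d\rceil\times d$ matrices, such that (a) and (b) hold whenever $n=n(d)\to\infty$ at most polynomially fast.

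(a) Some estimator has $\mathcal R(\hat\theta,H)\le1+\varepsilon$ for all $H\in\mathcal H_d$ and all large $d$.

(b) Under hypothesis LPN, every polynomial time estimator satisfies, for all large $d$,

$$
\frac1{|\mathcal H_d|}\sum_{H\in\mathcal H_d}\mathcal R(\hat\theta,H)\ \ge\ (1-\varepsilon)\frac{I_2(\theta_0)}{I_1(\theta_0)} .
$$

## 6. The price of polynomial time

### 6.1. Example: periodic drift

Theorem 3 reduces the problem to finding scalar models with a large ratio $I_2/I_1$. We use two versions of the periodic drift example of Beskos *et al.* (2006). Both have the form (1), with $\ell=2\pi$ and $\theta_0=0$.

**Lemma 3.** If $A_\theta(x)=\theta\cos x$, then $I_2(0)>I_1(0)>0$ for all sufficiently small $\Delta$.

In the second version the wells are deep and $\theta$ alters the height of the barrier between them.

**Lemma 4.** Let $\Delta=\kappa^2$ and

$$
A_\theta(x)=\kappa\cos x+\theta h(x),\qquad h(x)=\exp\{-2\kappa(1+\cos x)\}.
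$$

As $\kappa\to\infty$,

$$
I_1(0)=\{4+o(1)\}\,\mathrm{var}_\mu(h),\qquad \frac{I_2(0)}{I_1(0)}\ge\{1-o(1)\}\frac{\kappa\Delta}{2\pi}.
$$

The ratio has a simple interpretation. Modulo $2\pi$, we learn about the barrier only from observations that fall on it. Modulo $4\pi$, we also learn from crossings made between observations. A crossing spends a time of order $1/\kappa$ on the barrier, so crossings outnumber such observations by a factor of order $\kappa\Delta$.

### 6.2. Gradient drift

**Theorem 4.** Assume hypothesis LPN. There is an absolute constant $c>0$ with the following property. For all $K,\Delta,\varepsilon>0$ there are coded diffusions in $\mathcal G(K,\Delta,S)$, with $S=O(d)$, for which statement (a) of theorem 3 holds and every polynomial time estimator satisfies

$$
\frac1{|\mathcal H_d|}\sum_{H\in\mathcal H_d}\mathcal R(\hat\theta,H)\ \ge\ 1+c(1+K\Delta)
$$

for all large $d$. Here $n(d)\to\infty$ is any polynomially bounded sample size. If $K\Delta$ exceeds an absolute constant, the right-hand side can be replaced by $K\Delta/7$.

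Theorem 2 applies to the same models. For large $K\Delta$, the worst case price of polynomial time therefore lies between $K\Delta/7$ and $4(1+K\Delta)$.

### 6.3. Other parameters

**Corollary 1.** Assume hypothesis LPN, and fix any $\Delta>0$ and $R>1$. Consider either $\mathrm d\xi_s=\theta\,\mathrm dB_s$ or $\mathrm d\xi_s=\theta\,\mathrm ds+\mathrm dB_s$, with $\theta_0=1$. For a suitable period $\ell$, theorem 3 holds with the right-hand side in (b) replaced by $R$.

Both models have Lipschitz constant 0. In the second, the drift is not the gradient of a function on the torus. Thus the gradient condition, which the EA of Beskos *et al.* (2006) needs for simulation, cannot be dropped from the guarantee (5), whatever polynomial time estimator is used.

## 7. Conclusions

In the class $\mathcal G(K,\Delta,S)$, a fraction of order $1/(1+K\Delta)$ of the Fisher information can always be extracted by unconditional simulation. Under hypothesis LPN, no polynomial time method can guarantee a larger order. This covers bridge samplers, density expansions and Markov chain Monte Carlo methods alike, since the bound concerns only the accuracy of the final estimate.

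Two questions remain open. We do not know whether the lower bound holds on $\mathbf R^d$, since our construction uses the topology of the torus to conceal the crossings. Nor do we know which structural assumptions, such as sparse interaction, make the information in barrier crossings accessible in high dimension.

## Appendix A: Background material

### A.1. The gradient bound

Under condition (a) of definition 1, two solutions of equation (1) with the same Brownian motion separate by a factor of at most $e^{Kt}$ in time $t$. Hence, for bounded $g$ with bounded continuous gradient,

$$
|\nabla P_tg|^2\le e^{2Kt}P_t(|\nabla g|^2). \tag{8}
$$

We also use two standard facts (Bakry *et al.*, 2014). First, $\mu(|\nabla g|^2)=2\langle g,-Lg\rangle$ on the domain of $L$. Secondly, smooth functions of compact support are dense in that domain for the norm $\mu(g^2+|\nabla g|^2)^{1/2}$.

### A.2. The van Trees inequality

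Let $\varpi$ be a smooth density on an interval $\Theta$ which vanishes at the end points. In a regular experiment with Fisher information $\mathcal I(\theta)$, every estimator satisfies

$$
\int\mathbb E_\theta(\hat\theta-\theta)^2\,\varpi(\theta)\,\mathrm d\theta\ge\Big(\int\mathcal I\varpi+\int\varpi'^2/\varpi\Big)^{-1};
$$

see Gill and Levit (1995). We choose $\varpi$ so that the last integral is finite.

## Appendix B: Proofs of main results

### B.1. Proof of lemma 1

Both $M^h$ and $u(X_\Delta)-Pu(X_0)$ have conditional mean 0 given $X_0$. For $g\in L^2(\mu)$, equation (3) and reversibility give

$$
\mathbb E\{g(X_\Delta)M^h\}=\langle g,(1-P)h\rangle-\int_0^\Delta\langle g,P_{\Delta-s}Lh\rangle\,\mathrm ds=2\langle g,(1-P)h\rangle. \tag{9}
$$

This equals $\langle g,(1-P^2)u\rangle=\mathbb E[g(X_\Delta)\{u(X_\Delta)-Pu(X_0)\}]$, which identifies the projection. Its variance is $\langle u,(1-P^2)u\rangle=v^{\mathrm T}Jv$.

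### B.2. Proof of lemma 2

By density and duality, it suffices to prove

$$
\{\mathbb E(FN)\}^2\le\big(2+\tfrac83K\Delta\big)\,\mu(k^2)\,\mathbb E(F^2)
$$

when $F=F(X_0,X_\Delta)$ and both $F$ and $k$ are smooth with compact support.

Put $w(s)=1-s/\Delta$ and $\Phi_s(x,\cdot)=P_{\Delta-s}F(x,\cdot)$. For functions of two variables, let $\nabla$ and $P_t$ act on the second, and define

$$
[\zeta,\zeta']_s=\mathbb E\{\nabla\zeta(X_0,X_s)\cdot\nabla\zeta'(X_0,X_s)\}.
$$

Itô's formula gives $F=\mathbb E(F\mid X_0)+\int_0^\Delta\nabla\Phi_s(X_0,X_s)\cdot\mathrm dB_s$. Therefore

$$
\mathbb E(FN)=\int_0^\Delta w(s)[\Phi_s,k]_s\,\mathrm ds,\qquad\int_0^\Delta[\Phi_s,\Phi_s]_s\,\mathrm ds\le\mathbb E(F^2). \tag{10}
$$

The integrands are bounded, by inequality (8), and continuous on $(0,\Delta)$. We may thus work with Riemann sums.

Let $\delta=\Delta/r$, and let a subscript $j=1,\dots,r$ refer to time $j\delta$. Put $\gamma=e^{-2K\delta}$ and define bilinear forms

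$$
Q_1=[\cdot,\cdot]_1,\qquad Q_j(\zeta,\zeta')=[\zeta,\zeta']_j-\gamma[P_\delta\zeta,P_\delta\zeta']_{j-1}\quad(j\ge2).
$$

Each is positive semidefinite, by inequality (8) and the Markov property. Starting from $g_{r+1}=0$ and $c_{r+1}=0$, define

$$
g_j=\delta w_jk+\gamma P_\delta g_{j+1},\qquad c_j=\delta+\gamma c_{j+1}.
$$

Since $P_\delta\Phi_j=\Phi_{j-1}$, summation by parts yields

$$
\sum_jQ_j(\Phi_j,g_j)=\delta\sum_jw_j[\Phi_j,k]_j,\qquad\sum_jc_jQ_j(\Phi_j,\Phi_j)=\delta\sum_j[\Phi_j,\Phi_j]_j .
$$

The Cauchy–Schwarz inequality now gives

$$
\Big(\delta\sum_jw_j[\Phi_j,k]_j\Big)^2\le T_\delta\;\delta\sum_j[\Phi_j,\Phi_j]_j,\qquad T_\delta=\sum_j\frac{Q_j(g_j,g_j)}{c_j}. \tag{11}
$$

The functions $g_j$ do not depend on $X_0$, so stationarity allows us to compute $T_\delta$ spectrally. We have $g_j=y_j(-L)k$, where $y_j(\lambda)=\delta w_j+qy_{j+1}(\lambda)$ and $q=\gamma e^{-\lambda\delta}$. Thus $T_\delta$ is the integral, against the spectral measure of $k$, of

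$$
t(\lambda)=2\lambda\Big(\sum_{j\ge1}\frac{y_j^2}{c_j}-\gamma e^{-2\lambda\delta}\sum_{j\ge2}\frac{y_j^2}{c_j}\Big)\le2\lambda\sum_{j\ge1}\frac{y_j^2-q^2y_{j+1}^2}{c_j}.
$$

The inequality uses $\gamma e^{-2\lambda\delta}\ge q^2$ and $c_{j+1}\le c_j$.

Let $\lambda>0$. As $w$ decreases, $0\le y_j\le\delta w_j/(1-q)$. Hence

$$
y_j^2-q^2y_{j+1}^2\le2\delta w_jy_j\le\frac{2\delta^2w_j^2}{1-q}.
$$

Since $\lambda\delta/(1-q)\le1+\lambda\delta$, we obtain $t(\lambda)\le4(1+\lambda\delta)\,\delta\sum_jw_j^2/c_j$.

With $\tau_j=\Delta-j\delta$ we have $w_j=\tau_j/\Delta$ and

$$
c_j\ge\int_0^{\tau_j}e^{-2Ks}\,\mathrm ds\ge\frac{\tau_j}{1+2K\tau_j}.
$$

It follows that

$$
\delta\sum_j\frac{w_j^2}{c_j}\le\frac1{\Delta^2}\int_0^\Delta(\tau+2K\tau^2)\,\mathrm d\tau=\frac12+\frac23K\Delta .
$$

So $T_\delta\le(2+\frac83K\Delta)\{\mu(k^2)+\delta\langle k,-Lk\rangle\}$. Let $\delta\to0$ in inequality (11) and use expression (10).

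### B.3. Proof of theorem 1

Let $a$ denote the non-negative operator $-\Delta L$, and put $k=a(a+2)^{-1}h$. This function is smooth, lies in the domain of $L$ and satisfies $(2/\Delta-L)k=-Lh$. By Itô's formula, the integral in lemma 2 equals

$$
N=-k(X_0)+\frac1\Delta\int_0^\Delta k(X_s)\,\mathrm ds-\int_0^\Delta\Big(1-\frac s\Delta\Big)Lk(X_s)\,\mathrm ds .
$$

Let $N^*$ be the same functional of the time-reversed path. Adding the two expressions gives

$$
N+N^*=-k(X_0)-k(X_\Delta)-\int_0^\Delta Lh(X_s)\,\mathrm ds .
$$

Hence $M^h-N-N^*$ is additive. By reversibility, lemma 2 also applies to $N^*$. The squared distance of the score from the additive statistics is therefore at most $4(2+\frac83K\Delta)\,\mu(k^2)$. By lemma 1, this squared distance is $v^{\mathrm T}(I-J)v$.

Finally, for $a\ge0$,

$$
\Big(\frac a{a+2}\Big)^2\le\frac a{a+2}\le\frac{1-e^{-a}}{1+e^{-a}} .
$$

Thus $4\mu(k^2)\le v^{\mathrm T}Jv$, and the theorem follows.

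### B.4. Proof of theorem 2

Write $Z=O_*(\epsilon)$ if, for every finite $q$, the $L^q$-norm of $Z$ is at most $S^{C_q}\epsilon$, where $C_q$ depends only on $q$. Such bounds can be multiplied, by Hölder's inequality.

*Averages.* Let $g(x,y)$ be bounded by a fixed power of $S$. Then

$$
n^{-1}\sum_ig(x_{i-1},x_i)-\mathbb E\{g(x_0,x_1)\}=O_*(n^{-1/2}). \tag{12}
$$

Indeed, $P^j-\mu$ has norm at most $\exp(-j/S^2)$ on $L^2(\mu)$. By interpolation its norm on $L^q(\mu)$ is at most $2\exp\{-2j/(qS^2)\}$ for $q\ge2$. The Poisson equation for $\mathbb E\{g(x_0,x_1)\mid x_0\}$ therefore has a solution that is $O_*(1)$. The centred sum is then a martingale plus two boundary terms, and Burkholder's inequality gives equation (12). By Markov's inequality, the indicator of the event that such an average deviates by more than a fixed negative power of $S$ is $O_*(n^{-1})$.

*Step 1.* We have $L_{\theta'}f=L_\theta f+W(\theta'-\theta)$, where $W$ has entries $\nabla f_j\cdot\nabla f_l$. Also $\mu(L_\theta f)=0$, and the eigenvalues of $\mu(W)$ are at least $2S^{-2}$. By equation (12) and the bound on the diameter of $\Theta$, we have $\tilde\theta-\theta=O_*(n^{-1/2})$.

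*Step 3.* The eigenvalues of $D$ are at least $2\{1-\exp(-S^{-2})\}/S\ge S^{-3}$, and $\hat D=D+O_*(n^{-1/2})$.

Write $P^{\theta'}$ for the transition operator under $\theta'$. By Girsanov's formula, the first two derivatives of $\theta'\mapsto P^{\theta'}f(x)$ are bounded by a fixed power of $S$, uniformly in $x$. By equation (9), the first derivative at $\theta$ has $\mu$-mean $D$. Hence

$$
n^{-1}\sum_i(P^{\tilde\theta}f-P^\theta f)(x_{i-1})=D(\tilde\theta-\theta)+O_*(n^{-1}).
$$

Substitution in step 3 gives $\hat\theta-\theta=D^{-1}(G-G')+O_*(n^{-1})$, where

$$
G=\frac1n\sum_i\{f(x_i)-P^\theta f(x_{i-1})\},\qquad G'=\frac1{nm}\sum_{i,l}\{f(Y_{il})-P^{\tilde\theta}f(x_{i-1})\}.
$$

The martingale average $G$ has covariance $V/n$. Given the data, the terms of $G'$ are independent and centred, so $G$ and $G'$ are uncorrelated. The conditional covariance of $f(Y_{il})$ is Lipschitz in $\tilde\theta$, again by Girsanov's formula. Thus $nm\,\mathrm{cov}(G')=V+O_*(n^{-1/2})$. This proves inequality (4).

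*Comparison with $I$.* The spectrum of $1+P$ lies in $[1,2]$, where $1/x\le(3-x)/2$. This gives $J\le3D-2V$. Moreover

$$
\tfrac98DV^{-1}D-(3D-2V)=2\big(V-\tfrac34D\big)V^{-1}\big(V-\tfrac34D\big)\ge0 .
$$

So $D^{-1}VD^{-1}\le\frac98J^{-1}\le\frac{27}8(1+K\Delta)I^{-1}$, by theorem 1. When $m=8$, the leading term in inequality (4) is at most $3.8(1+K\Delta)I^{-1}$.

By equation (3), the eigenvalues of $I$ are at most $S^3$. The remainder in inequality (4) is therefore at most $0.2I^{-1}$ for the stated $n$, which proves inequality (5).

*Cost.* Use time steps of length $t\le1/(dS^2)$ on the lift to $\mathbf R^d$. From $x$, the unconditional EA proposes an end point with density proportional to $\exp\{A(y)-|y-x|^2/(2t)\}$. We have

$$
A(y)-A(x)\le S|y-x|\le\frac{|y-x|^2}{4td}+1 .
$$

Hence this density can be sampled by rejection from a Gaussian law with variance $t/\{1-1/(2d)\}$ in each coordinate. By Jensen's inequality, the acceptance probability is at least $e^{-3}$.

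The EA then accepts or rejects a Brownian bridge by Poisson thinning. The integrand in equation (2), including the factor $\frac12$, is bounded by $S^2$. The thinning therefore uses at most two points on average and accepts with probability at least $e^{-2}$. Each draw in step 2 requires $\lceil dS^2\Delta\rceil$ such time steps.

### B.5. Proof of theorem 3

For one coordinate, let $q_\theta(u,u',e)$ be the density of $(U_i,e_i)$ given $U_{i-1}=u$. By periodicity, this is also the density given the whole past. It is smooth and positive on a compact set, so the chain is uniformly ergodic. Its score $s_\theta$ is bounded and has variance $I_2(\theta)$. The functions $I_1$ and $I_2$ are continuous, and we shorten $\Theta$ whenever necessary.

*Decoding.* The kernel $q_{\theta_0}(\cdot,\cdot,0)-q_{\theta_0}(\cdot,\cdot,1)$ represents the transition operator on functions that change sign under a shift by $\ell$. It is not identically 0, because an analytic semigroup is injective.

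Let $\hat e(u,u')$ be the more probable parity under $\theta_0$. Its error probability is then below $\frac12$. Choose $\beta<\frac12$ and $\Theta$ so that the error probability is bounded away from $\beta$, from below, throughout $\Theta$. Choose $\rho<1$ larger than the binary entropy $\mathrm{ent}(\beta)$.

There are at most $2^{d\,\mathrm{ent}(\beta)}$ binary vectors of weight at most $\beta d$. Call one of them *ambiguous* if another has the same image under $H$. For uniform $H$, a given vector is ambiguous with probability at most $2^{-d\{\rho-\mathrm{ent}(\beta)\}}$. Apply Markov's inequality and a union bound over the weights. For all but an exponentially small fraction of the matrices, the ambiguous vectors form an exponentially small fraction of those of each weight. Let $\mathcal H_d$ be this set of matrices.

The coordinates of $e_i+\hat e(U_{i-1},U_i)$, taken modulo 2, are independent and identically distributed. The image of this vector under $H$ is observed. Its weight is at most $\beta d$, and it is unambiguous, except with exponentially small probability. Exhaustive search thus recovers $e_i$ with exponentially small error probability, uniformly in $\theta\in\Theta$ and $H\in\mathcal H_d$.

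The score of a coded transition is the conditional expectation of the sum of the $d$ scores $s_\theta$. That sum is $O(d)$, and it agrees with a function of the data unless decoding fails. Hence, uniformly in $\theta$ and $H\in\mathcal H_d$,

$$
I_H(\theta)=dI_2(\theta)-o(1). \tag{13}
$$

*Proof of (a).* Let $\bar s$ be the average of $s_{\theta_0}$ over all $nd$ scalar transitions, and let $g(\theta)=\mathbb E_\theta(\bar s)$. Then $g$ is smooth and $g'(\theta_0)=I_2(\theta_0)$.

Under $\theta$, the terms $s_\theta$ are martingale differences, and $s_{\theta_0}-s_\theta=O(|\theta-\theta_0|)$ uniformly. Uniform ergodicity therefore gives

$$
nd\,\mathrm{var}_\theta(\bar s)=I_2(\theta_0)+O(|\theta-\theta_0|),
$$

uniformly in $n$ and $d$.

Compute $\bar s$ from the decoded parities, project it on $g(\Theta)$ and apply $g^{-1}$. The mean-squared error is at most $\mathrm{var}_\theta(\bar s)/\inf_\Theta g'^2$, plus an exponentially small term for decoding failures. With equation (13), this proves (a) when $\Theta$ is sufficiently short.

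*Proof of (b).* Given all the $U_i$, the $nd$ parities are independent Bernoulli variables. Their means lie in $[\eta,1-\eta]$ for some $\eta\in(0,\frac12)$ that does not depend on $d$ or $\theta$.

A Bernoulli variable with mean $\alpha$ in this range is the sum modulo 2 of independent Bernoulli variables with means $(\alpha-\eta)/(1-2\eta)$ and $\eta$. We can thus write $e_i=e_i'+e_i''$. Here the $e_i''$ have independent Bernoulli($\eta$) coordinates, and are independent of $\theta$, $Z_0$ and all the $U_i$ and $e_i'$.

Draw $H$ uniformly and draw $\theta$ from the density $\varpi$ of Appendix A.2. Define an *ideal experiment* by replacing each $He_i''$ with an independent uniform vector.

Condition on $\theta$, $Z_0$, the $U_i$, the $e_i'$ and the estimator's random bits. For any $t$, the event $\{\hat\theta\le t\}$ is then decided by a circuit of polynomial size with inputs $H,He_1'',\dots,He_n''$. Replace these $n$ vectors by uniform vectors one at a time. At each replacement, also condition on the other $e_i''$ and the other uniform vectors.

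Hypothesis LPN bounds the effect of each replacement, uniformly in everything conditioned on. Since $n$ is polynomial, the distribution function of $\hat\theta$ given $\theta$ changes by less than any power of $1/d$. We may project $\hat\theta$ on $\Theta$, which only reduces its error. The same bound then holds for the change in its mean-squared error.

In the ideal experiment the syndromes are independent uniform vectors, and $(H,HZ_0)$ is independent of $\theta$ and of the $U_i$. The estimator is therefore a randomized function of $U_0,\dots,U_n$. These have Fisher information $ndI_1(\theta)+O(d)$.

By the van Trees inequality, the mean-squared error in the real experiment, averaged over $H$ and $\theta$, is at least

$$
\frac{1-o(1)}{nd\,\sup_\Theta I_1}.
$$

Restricting the average to $\mathcal H_d$ changes it by an exponentially small amount. Multiplying by $n$ and using equation (13) proves (b) when $\Theta$ is sufficiently short.

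### B.6. Proof of lemma 3

Lemma 1 gives $I_1(0)>0$. If $I_2(0)=I_1(0)$, the continuous function $s_0(u,u',e)$ does not depend on $e$.

Take $u=u'=0$. Given $\xi_0=0$ and $\xi_\Delta=2\pi j$, the path is a Brownian bridge. With $h(x)=\cos x$, the conditional mean of $M^h$ is

$$
\frac12\int_0^\Delta\exp\Big\{-\frac{s(\Delta-s)}{2\Delta}\Big\}\cos\Big(\frac{2\pi js}\Delta\Big)\mathrm ds=\frac\Delta2\,\mathbb I[j=0]+O(\Delta^2),
$$

uniformly in $j$. Given that $j$ is even, it equals 0 with probability tending to 1 as $\Delta\to0$. Hence $s_0(0,0,0)\sim\Delta/2$, whereas $s_0(0,0,1)=O(\Delta^2)$.

### B.7. Proof of lemma 4

Throughout, $\theta=0$, limits are as $\kappa\to\infty$ and $C$ denotes absolute constants. On $[-\pi,\pi]$ the invariant density is $1/\{zh(x)\}$, where $z\le2\pi e^{4\kappa}$. Put $w=\int_0^\pi h$. Laplace's method gives

$$
w^2\sim\frac\pi{4\kappa},\qquad\int_0^\pi h^2\sim\frac w{\sqrt2},\qquad\mathrm{var}_\mu(h)\sim\mu(h^2)=\frac{2w}z\ge e^{-5\kappa}. \tag{14}
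$$

*Observation modulo $2\pi$.* The invariant density is even and decreases on $[0,\pi]$. Integrating the inequality $\{g(x)-g(0)\}^2\le\pi|\int_0^xg'^2|$ therefore gives $\mathrm{var}_\mu(g)\le\pi^2\mu(g'^2)$. So the spectral gap exceeds $1/20$.

Let $k_t$ be the transition density with respect to $\mu$. Equation (2) gives $k_1\le e^{C\kappa}$, and hence

$$
\epsilon:=\sup_{t\ge\Delta/2}\ \sup_{x,y}|k_t(x,y)-1|\le\exp(C\kappa-\kappa^2/40).
$$

For $s\le\Delta/2$ and bounded $g$, it follows that

$$
\mathbb E\{g(X_s)\mid X_0,X_\Delta\}=P_sg(X_0)+O(\epsilon\|g\|_\infty).
$$

The corresponding statement from the other end point holds for $s\ge\Delta/2$.

Take $g=Lh$. We have $\|Lh\|_\infty\le C\kappa^2$ and $\int_0^{\Delta/2}P_sLh\,\mathrm ds=\mu(h)-h+O(\epsilon)$. By equation (3), the score equals $2\{h(X_\Delta)-\mu(h)\}+O(\kappa^4\epsilon)$. With expression (14), this gives $I_1(0)\sim4\,\mathrm{var}_\mu(h)$.

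*Observation modulo $4\pi$.* Let $\psi$ be the principal Dirichlet eigenfunction of $-L$ on $(-\pi,\pi)$, with eigenvalue $\lambda$ and $\psi(0)=1$. It is even and positive. The rule $\psi(x+2\pi)=-\psi(x)$ extends it to a smooth eigenfunction of period $4\pi$.

Use in the Rayleigh quotient a fixed test function that equals 1 on $[-\pi/2,\pi/2]$. This shows that $\lambda\le Ce^{-\kappa}$, so $\lambda\Delta\to0$.

Since $L\psi=\frac12h(\psi'/h)'$, on $[0,\pi]$ we have

$$
\psi'=-h\chi,\qquad\chi(x)=2\lambda\int_0^x\psi/h,\qquad\psi(x)=\int_x^\pi h\chi .
$$

Thus $\psi$ decreases, $|\psi|\le1$, and $\chi$ increases to $\chi_*=\chi(\pi)$. Putting $x=0$ gives $\chi_*\ge1/w$. Because $\psi$ decreases and $\mu(|x|>\pi/2)\to0$, we also have $\chi(\pi/2)\sim\chi_*$.

Consider the statistic

$$
F=\psi(X_0)\{\psi(X_\Delta)-e^{-\lambda\Delta}\psi(X_0)\}=\psi(X_0)\int_0^\Delta e^{-\lambda(\Delta-s)}\psi'(X_s)\,\mathrm dB_s .
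$$

The functions integrated against $\mu$ below all have period $2\pi$. First,

$$
\mathbb E(F^2)\le\Delta\,\mu(\psi'^2)\le\Delta\chi_*^2\,\mu(h^2).
$$

Secondly, Itô's isometry and reversibility give $\mathbb E(FM^h)=\Delta e^{-\lambda\Delta}\mu(\psi\psi'h')$. Since $h'\ge0$ on $[0,\pi]$,

$$
|\mu(\psi\psi'h')|=\frac2z\int_0^\pi\psi\chi h'\ge\frac{2\chi(\pi/2)^2}z\int_{\pi/2}^\pi h'(x)\int_x^\pi h(y)\,\mathrm dy\,\mathrm dx\sim\frac{\chi_*^2\,\mu(h^2)}{\sqrt2}.
$$

The last step uses integration by parts and expression (14).

As $F$ is a function of the end points modulo $4\pi$, the Cauchy–Schwarz inequality yields

$$
I_2(0)\ge\frac{\{\mathbb E(FM^h)\}^2}{\mathbb E(F^2)}\ge\{1-o(1)\}\frac{\Delta\,\mu(h^2)}{2w^2}\sim\frac{2\kappa\Delta}\pi\,\mu(h^2).
$$

Division by $I_1(0)\sim4\mu(h^2)$ completes the proof.

### B.8. Proof of theorem 4

Suppose that the scalar model has the form (1), with periodic potential $A_0+\theta h$ and non-constant $h$. Its coded version has the form (1), with potential $\sum_j(A_0+\theta h)(x_j)$.

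The Hessian of this potential is diagonal, so it has the same upper bound as in the scalar model. The bounds in condition (b) of definition 1 are $O(d)$, and the variance of $f$ is $d\,\mathrm{var}_\mu(h)$. Since $\Lambda_H$ contains $2\ell\mathbf Z^d$, the spectral gap is at least that of the scalar process modulo $2\ell$. Thus we can take $S=O(d)$.

Replacing $\xi_s$ by $\alpha\xi_{s/\alpha^2}$ preserves the form (1). It multiplies $\Delta$ by $\alpha^2$, divides $K$ by $\alpha^2$ and leaves $I_1$ and $I_2$ unchanged.

Fix one sampling interval in lemma 3, and write $I_2(0)/I_1(0)=1+2c_0$, with $c_0>0$. Rescale this model to the given $\Delta$. Its potential vanishes at $\theta=0$, so its second derivative is at most $K$ when $\Theta$ is short. Theorem 3 gives the lower bound $1+c_0$ for all $K,\Delta>0$.

If $K\Delta$ is large, choose $\kappa$ with $(\kappa+1)\kappa^2=K\Delta$. In lemma 4, $A_\theta''\le\kappa+1$ when $\Theta$ is short. Rescale to the given $K$ and $\Delta$. Since $2\pi<7$, theorem 3 gives the lower bound $K\Delta/7$ once $K\Delta$ exceeds an absolute constant. The two bounds together give $1+c(1+K\Delta)$.

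### B.9. Proof of corollary 1

The coefficients are constant, so any $\ell$ is a period. With $\omega=2\pi/\ell$, the transition density modulo $\ell$ is

$$
\frac1\ell\Big[1+2\sum_{j\ge1}\exp(-j^2\omega^2\sigma^2\Delta/2)\cos\{j\omega(y-x-b\Delta)\}\Big].
$$

As $\ell\to0$, the first harmonic dominates its derivative in $\theta$. Thus $I_1(1)\sim2\omega^4\Delta^2e^{-\omega^2\Delta}$ in the first model, and $I_1(1)\sim2\omega^2\Delta^2e^{-\omega^2\Delta}$ in the second. Replacing $\omega$ by $\omega/2$ gives $I_2(1)$. In both cases $I_2(1)/I_1(1)\to\infty$, and theorem 3 applies.
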